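\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathsf{E}}
\newcommand{\EG}{\mathsf{E}_{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bAz}{\bA_{\star}}
\newcommand{\bhA}{\widehat{\bA}}
\newcommand{\bhW}{\widehat{\bW}}

\title{\bf An Elementary Analysis of Matrix Completion\\ with Model-free Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Wang, Wong, Mao and Chan for matrix completion with balancing weights. A single inequality, obtained by shifting a Gaussian vector, controls both the balancing error and the noise. The proof uses no matrix concentration inequality, no chaining, no nets and no Grothendieck inequality. It also yields explicit constants and removes the logarithmic factor from the original bound. Our result covers every value of the nuclear-norm tuning parameter. It corrects the scaling of that parameter in the original statement, and we show that the correction is necessary.
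\end{abstract}

\section{Introduction}

Matrix completion asks for a large structured matrix to be recovered from noisy observations of some of its entries. When the observation probabilities are unknown and vary widely, the ordinary empirical risk gives little attention to the entries that are rarely seen. \citet{WWMC} addressed this by weighting the observed entries so that the weighted observation pattern is as close as possible, in spectral norm, to the all-ones matrix. Their main result (their Theorem 2) bounds the mean squared error of the resulting estimator. Up to a logarithmic factor, it scales as the inverse square root of the smallest observation probability.

The existing analysis has two probabilistic parts. The first compares the fitted weights with the true inverse probabilities. It uses the matrix Bernstein inequality and a net bound for sub-Gaussian matrices. The second controls the weighted noise. It uses generic chaining, Grothendieck's inequality and an extension of McDiarmid's inequality to unbounded variables. Known arguments can shorten the second part to Grothendieck's inequality and a union bound over sign matrices \citep[cf.][]{SS,CZ}. Even then, the proof rests on Grothendieck's inequality and on random matrix bounds. We know of no earlier proof that avoids either.

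In this work, both parts are derived from Markov's and Jensen's inequalities, together with a separating hyperplane. Our contributions are as follows.

First, we bound the balancing error without estimating the norm of any particular random matrix. By convexity, it is enough to find good weights for one test matrix at a time. Given the test matrix, we can lower exactly those weights that would cause large fluctuations. What remains is a scalar sub-Gaussian estimate, of the same form as the one satisfied by the noise. One lemma (Lemma \ref{lem:shift}) then handles both.

Second, the simpler argument gives a stronger theorem. The logarithmic factor disappears, as does a term $1/(n_1+n_2)$ in the failure probability. We also find the right scaling for the nuclear-norm tuning parameter, which is misstated in the original theorem.

Several ingredients are borrowed. Lemma \ref{lem:shift} is a PAC-Bayesian inequality. Its closest precedent is \citet[Section 4]{CG}, who perturb both arguments of a bilinear form by Gaussian vectors and truncate according to the direction; see also \citet{Oliveira} and \citet{Zhivotovskiy}. Writing inner products as Gaussian covariances is familiar from proofs of Grothendieck's inequality. The split into small and large entries is that of Kahn and Szemer\'edi \citep{FKS}. \citet{FO} and \citet{LLV} showed, by longer arguments, that trimming or reweighting a sparse random graph gives spectral bounds with no logarithm. Duality has been used to produce weights in matrix completion \citep{LS} and in robust mean estimation \citep{DKP}. The step we have not seen elsewhere is identity \eqref{eq:average}, which turns a Gaussian average of truncated weights into an admissible weight matrix.

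\section{Background}

\subsection{Notation}
Matrices are real and of size $n_1\times n_2$, and $n=n_1+n_2$. We write $\bJ$ for the all-ones matrix, $\circ$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The Euclidean norm is $|\cdot|$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$; the first two are dual to each other.

A \emph{factorization} of $\bB$ is a family of vectors $u_i,v_j\in\R^k$, for some $k$, with $B_{ij}=\langle u_i,v_j\rangle$. The max norm and the nuclear norm are obtained by optimizing over factorizations:
\[
\|\bB\|_{\max}=\inf\,\max_i|u_i|\,\max_j|v_j|,
\qquad
\|\bB\|_*=\min\Big(\sum_i|u_i|^2\Big)^{1/2}\Big(\sum_j|v_j|^2\Big)^{1/2}.
\]
The singular value decomposition gives a factorization with $\sum_i|u_i|^2=\sum_j|v_j|^2=\|\bB\|_*$. Comparing the two formulas gives
\begin{equation}\label{eq:nucmax}
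\|\bB\|_*\le\sqrt{n_1n_2}\,\|\bB\|_{\max}.
\end{equation}

\subsection{Setup}
The target is a fixed matrix $\bAz$. The value $Y_{ij}=A_{\star,ij}+\epsilon_{ij}$ is observed when $T_{ij}=1$ and is missing when $T_{ij}=0$. Put $\pi_{ij}=\Pr(T_{ij}=1)$ and
\[
\pi_L=\min_{i,j}\pi_{ij},\qquad
Q=\sum_{i,j}\pi_{ij}^{-1},\qquad
\delta=\exp\{-2^{-1}(\log 2)\,\pi_L^2Q\}.
\]
The error of an estimator $\bhA$ is $d^2(\bhA,\bAz)=\|\bhA-\bAz\|_F^2/(n_1n_2)$.

\section{Empirical Risk Balancing}

The \emph{balancing error} of a weight matrix $\bW$ at $\bDe$ is
\[
S(\bW,\bDe)=\frac{1}{n_1n_2}\Big|\sum_{i,j}(T_{ij}W_{ij}-1)\Delta_{ij}^2\Big|.
\]
It is controlled by a spectral norm.

\begin{lem}\label{lem:det}
For all $\bW$ and $\bDe$,
\[
S(\bW,\bDe)\le \frac{\|\bT\circ\bW-\bJ\|\,\|\bDe\|_{\max}^2}{\sqrt{n_1n_2}}.
\]
\end{lem}

This is contained in Lemma 1 of \citet{WWMC}. Appendix \ref{app:det} proves it directly by squaring entrywise, a device used by \citet{HSS}. The lemma motivates the weights
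\begin{equation}\label{eq:W}
\bhW\in\operatorname*{arg\,min}\big\{\|\bT\circ\bW-\bJ\|:\ \|\bT\circ\bW\|_F\le\kappa,\ W_{ij}\ge1\text{ for all }i,j\big\}.
\end{equation}
Any minimizer chosen as a function of $\bT$ may be used. If the constraints cannot be met, we set $\bhW=\bm 0$, so that $\|\bT\circ\bhW\|_F\le\kappa$ always holds. This case falls within the failure probabilities below.

\section{Estimation of $\bAz$}

For tuning parameters $\beta>0$ and $\mu\ge0$, the estimator of \citet{WWMC} is any
\begin{equation}\label{eq:A}
\bhA\in\operatorname*{arg\,min}_{\|\bA\|_{\max}\le\beta}
\Big\{\frac{1}{n_1n_2}\sum_{i,j}T_{ij}\widehat W_{ij}(Y_{ij}-A_{ij})^2+\mu\|\bA\|_*\Big\}.
\end{equation}

\section{Theoretical Properties}

We work under the two assumptions of the original paper.

\begin{assumption}\label{ass:T}
The indicators $T_{ij}$ are independent, and $\pi_L>0$.
\end{assumption}

\begin{assumption}\label{ass:e}
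The errors $\epsilon_{ij}$ are independent of each other and of $\bT$. For some $\tau>0$, they satisfy $\E\epsilon_{ij}=0$ and $\E\exp(\epsilon_{ij}^2/\tau^2)\le2$.
\end{assumption}

The probabilities may depend on $n_1,n_2$ in any way, and they need not be of the same order. We begin with the guarantee for the weights.

\begin{thm}\label{thm:bal}
Let Assumption \ref{ass:T} hold, and let $\kappa\ge\sqrt{2Q}$. With probability at least $1-\delta-e^{-n}$, every matrix $\bDe$ satisfies
\[
S(\bhW,\bDe)\le\frac{13\,\|\bDe\|_{\max}^2}{\sqrt{\pi_L(n_1\wedge n_2)}}.
\]
\end{thm}

The main theorem is the guarantee for the recovered matrix.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:T} and \ref{ass:e} hold, and let $\|\bAz\|_{\max}\le\beta$, $\kappa\ge\sqrt{2Q}$ and $\mu\ge0$. With probability at least $1-\delta-2e^{-n}$,
\[
d^2(\bhA,\bAz)\le
\frac{52\,\beta^2}{\sqrt{\pi_L(n_1\wedge n_2)}}
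+\frac{36\,\beta\tau\kappa\sqrt{n_1+n_2}}{n_1n_2}
+\mu\|\bAz\|_*.
\]
\end{thm}

To compare with the original statements, put
\[
\rho=\frac{\min\{(\log n)^{1/2},\pi_L^{-1/2}\}}{\sqrt{\pi_L(n_1\wedge n_2)}},
\]
and note that the numerator is at least $(\log2)^{1/2}$. Theorem 1 of \citet{WWMC} bounds the balancing error by $C\rho\|\bDe\|_{\max}^2$ with probability at least $1-\delta-1/n$. This follows from Theorem \ref{thm:bal}. Their Theorem 2 asserts that
\begin{equation}\label{eq:original}
d^2(\bhA,\bAz)\le C\Big(\beta^2\rho+\frac{\beta\tau\kappa\sqrt{n_1+n_2}}{n_1n_2}\Big)
\end{equation}
with probability at least $1-\delta-2e^{-n}-1/n$. By \eqref{eq:nucmax}, this follows from Theorem \ref{thm:main} whenever
\begin{equation}\label{eq:mu}
\mu=\mathcal O\big(\beta\rho/\sqrt{n_1n_2}\big).
\end{equation}

The condition printed in the arXiv version of their theorem is $\mu=\mathcal O(\rho)$, which is a slip in normalization. Their proof also reaches the term $\mu\|\bAz\|_*$ and bounds it by \eqref{eq:nucmax}, so it too requires \eqref{eq:mu}. Appendix \ref{app:mu} shows that \eqref{eq:original} is false under the printed condition, and that \eqref{eq:mu} cannot be relaxed in general.

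Finally, for $\kappa=\sqrt{2Q}$ and $\mu=0$, Theorem \ref{thm:main} gives the rate $\beta(\beta+\tau)/\sqrt{\pi_L(n_1\wedge n_2)}$. For Gaussian noise with standard deviation of order $\beta$, this matches the minimax lower bound stated in Theorem 3 of \citet{WWMC}, with no logarithmic gap. That lower bound is a separate result, which we neither use nor reprove.

\appendix

\section{Proof of Lemma \ref{lem:det}}\label{app:det}

\begin{proof}
If $\Delta_{ij}=\langle u_i,v_j\rangle$, then $\Delta_{ij}^2=\langle u_i\otimes u_i,v_j\otimes v_j\rangle$. Hence $\|\bDe\circ\bDe\|_{\max}\le\|\bDe\|_{\max}^2$. By duality and \eqref{eq:nucmax},
\[
n_1n_2\,S(\bW,\bDe)\le\|\bT\circ\bW-\bJ\|\,\|\bDe\circ\bDe\|_*
\le\sqrt{n_1n_2}\,\|\bT\circ\bW-\bJ\|\,\|\bDe\|_{\max}^2.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:bal} and \ref{thm:main}}

To vectors $u_1,\dots,u_{n_1},v_1,\dots,v_{n_2}\in\R^k$ we attach the centered Gaussian variables
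\[
x_i=g_i+\langle u_i,\xi\rangle,\qquad y_j=g_{n_1+j}+\langle v_j,\xi\rangle,
\]
where $g\in\R^n$ and $\xi\in\R^k$ are independent standard Gaussian vectors. We write $\E_g$ for the integral over $g$ and $\EG$ for the integral over $(g,\xi)$, in both cases with the data held fixed. Then
\begin{equation}\label{eq:moments}
\EG\,x_iy_j=\langle u_i,v_j\rangle,\qquad
\EG\,x_i^2y_j^2\le(\EG x_i^4\;\EG y_j^4)^{1/2}=3(1+|u_i|^2)(1+|v_j|^2).
\end{equation}

\begin{lem}\label{lem:shift}
Let $f_{ij}:\R\to\R$ be independent, jointly measurable random functions whose realizations grow at most linearly. Suppose that there are constants $s_{ij}\ge0$ with
\[
\E\,e^{f_{ij}(t)}\le e^{s_{ij}t^2}\qquad\text{for all }t\in\R.
\]
Then, with probability at least $1-e^{-n}$, simultaneously for all $k$ and all $u_i,v_j\in\R^k$,
\[
\sum_{i,j}\EG f_{ij}(x_iy_j)\le
n+\frac12\Big(\sum_i|u_i|^2+\sum_j|v_j|^2\Big)
+3\sum_{i,j}s_{ij}(1+|u_i|^2)(1+|v_j|^2).
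\]
\end{lem}

\begin{proof}
For $z=(a,b)\in\R^{n_1}\times\R^{n_2}$, let $F(z)=\sum_{i,j}\{f_{ij}(a_ib_j)-s_{ij}a_i^2b_j^2\}$. By independence, $\E e^{F(z)}\le1$ for each $z$. By Fubini's theorem and Markov's inequality, the event $\{\E_ge^{F(g)}\le e^n\}$ has probability at least $1-e^{-n}$. On this event, for every $h\in\R^n$, a change of variables and Jensen's inequality give
\[
e^n\ge\E_ge^{F(g)}=\E_ge^{F(g+h)-\langle g,h\rangle-|h|^2/2}\ge e^{\E_gF(g+h)-|h|^2/2}.
\]
Thus $\E_gF(g+h)\le n+|h|^2/2$. Take $h=\big((\langle u_i,\xi\rangle)_i,(\langle v_j,\xi\rangle)_j\big)$, so that $g+h=(x,y)$. Now integrate over $\xi$ and use \eqref{eq:moments}.
\end{proof}

The first application shows that good weights exist in the box
\[
\mathcal W=\{\bW:1\le W_{ij}\le\pi_{ij}^{-1}\text{ for all }i,j\}.
\]

\begin{lem}\label{lem:weights}
Under Assumption \ref{ass:T}, with probability at least $1-e^{-n}$, some $\bW\in\mathcal W$ satisfies $\|\bT\circ\bW-\bJ\|\le9\sqrt{n/\pi_L}$.
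\end{lem}

\begin{proof}
\emph{Truncation.} Let $\lambda=\sqrt{\pi_L/n}$, and define
\[
f_{ij}(t)=\lambda t\,\{T_{ij}w_{ij}(t)-1\},\qquad
w_{ij}(t)=\begin{cases}\pi_{ij}^{-1},&\lambda|t|\le\pi_L,\\ 1,&\lambda|t|>\pi_L.\end{cases}
\]
In the first case, $f_{ij}(t)$ has mean zero, absolute value at most $1$ and variance at most $\lambda^2t^2/\pi_L=t^2/n$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\E e^{f_{ij}(t)}\le e^{t^2/n}$. In the second case, $f_{ij}(t)\le\lambda|t|\le\lambda^2t^2/\pi_L=t^2/n$ whatever the value of $T_{ij}$. So Lemma \ref{lem:shift} applies with $s_{ij}=1/n$. Fix $\bT$ in the event that it provides.

\emph{Weights for one test matrix.} Let $\|\bZ\|_*=n/2$, and take a factorization of $\bZ$ with $\sum_i|u_i|^2=\sum_j|v_j|^2=n/2$. We claim that there is $\bW\in\mathcal W$ with
\begin{equation}\label{eq:average}
\EG\big[x_iy_j\,w_{ij}(x_iy_j)\big]=Z_{ij}W_{ij}\qquad\text{for all }i,j.
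\end{equation}
The covariance matrix of $(x_i,y_j)$ dominates the identity, so this pair has a density of the form $c\exp(-ax^2-by^2+\eta xy)$. For any symmetric Borel set $I\subset\R$, averaging over $y\mapsto-y$ gives
\[
\EG\big[x_iy_j\mathbf 1\{x_iy_j\in I\}\big]
=c\iint_{xy\in I}xy\,\sinh(\eta xy)\,e^{-ax^2-by^2}\,dx\,dy.
\]
This is nonnegative if $\eta\ge0$ and nonpositive if $\eta\le0$. Split $Z_{ij}=\EG x_iy_j=Z'+Z''$ into the contributions of $\lambda|x_iy_j|\le\pi_L$ and of $\lambda|x_iy_j|>\pi_L$. Then $Z'$ and $Z''$ are both nonnegative or both nonpositive. The left side of \eqref{eq:average} equals $\pi_{ij}^{-1}Z'+Z''$, so it lies between $Z_{ij}$ and $\pi_{ij}^{-1}Z_{ij}$. This proves the claim. By \eqref{eq:average} and Lemma \ref{lem:shift},
\begin{equation}\label{eq:test}
\lambda\langle\bT\circ\bW-\bJ,\bZ\rangle
=\sum_{i,j}\EG f_{ij}(x_iy_j)
\le\frac{3n}2+\frac3n\Big(n_1+\frac n2\Big)\Big(n_2+\frac n2\Big)
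\le\frac{9n}2=9\|\bZ\|_*.
\end{equation}

\emph{Separation.} Suppose that the compact convex set $\{\bT\circ\bW-\bJ:\bW\in\mathcal W\}$ misses the closed spectral-norm ball of radius $9/\lambda$ about the origin. A separating hyperplane then gives $\bZ\ne\bm0$ such that $\lambda\langle\bT\circ\bW-\bJ,\bZ\rangle>9\|\bZ\|_*$ for every $\bW\in\mathcal W$. After rescaling to $\|\bZ\|_*=n/2$, this contradicts \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bal}]
Since $2^a\le1+a$ on $[0,1]$, we have $\E\,2^{T_{ij}\pi_L^2/\pi_{ij}^2}\le1+\pi_L^2/\pi_{ij}\le e^{\pi_L^2/\pi_{ij}}$. Independence and Markov's inequality give
\[
\Pr\Big(\sum_{i,j}T_{ij}\pi_{ij}^{-2}>2Q\Big)\le(e/4)^{\pi_L^2Q}\le\delta,
\]
because $e/4<2^{-1/2}$. Outside this event, every $\bW\in\mathcal W$ is feasible in \eqref{eq:W}. By Lemma \ref{lem:weights} and the minimality of $\bhW$, it follows that
\[
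\|\bT\circ\bhW-\bJ\|\le9\sqrt{n/\pi_L}
\]
with probability at least $1-\delta-e^{-n}$. Apply Lemma \ref{lem:det}, using $n/(n_1n_2)\le2/(n_1\wedge n_2)$ and $9\sqrt2<13$.
\end{proof}

The second application of Lemma \ref{lem:shift} controls the noise and completes the argument.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $\bT$. This fixes $\bhW$ and leaves the law of $\beps$ unchanged. Let $\theta=\sqrt n/(2\tau\kappa)$ and $f_{ij}(t)=\theta t\,T_{ij}\widehat W_{ij}\epsilon_{ij}$. By the scalar bound \eqref{eq:mgf} below, Lemma \ref{lem:shift} applies with $s_{ij}=\theta^2\tau^2T_{ij}\widehat W_{ij}^2$. These constants satisfy $\sum_{i,j}s_{ij}\le\theta^2\tau^2\kappa^2=n/4$.

Every $\bB$ with $\|\bB\|_{\max}<1$ has a factorization with all $|u_i|,|v_j|\le1$. For such $\bB$, the lemma gives $\theta\langle\bT\circ\bhW\circ\beps,\bB\rangle\le n+n/2+3n$. By homogeneity,
\begin{equation}\label{eq:noise}
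\langle\bT\circ\bhW\circ\beps,\bB\rangle\le9\tau\kappa\sqrt n\,\|\bB\|_{\max}\qquad\text{for all }\bB.
\end{equation}
This holds with probability at least $1-e^{-n}$ given $\bT$, and hence also unconditionally.

Let $\bDe=\bhA-\bAz$, so that $\|\bDe\|_{\max}\le2\beta$. Comparing the objective in \eqref{eq:A} at $\bhA$ and at $\bAz$ gives
\[
\frac1{n_1n_2}\sum_{i,j}T_{ij}\widehat W_{ij}(\Delta_{ij}^2-2\epsilon_{ij}\Delta_{ij})\le\mu\|\bAz\|_*.
\]
Therefore
\[
d^2(\bhA,\bAz)\le S(\bhW,\bDe)+\frac{2}{n_1n_2}\langle\bT\circ\bhW\circ\beps,\bDe\rangle+\mu\|\bAz\|_*.
\]
Bound the first term by Theorem \ref{thm:bal} and the second by \eqref{eq:noise}. Both bounds hold together with probability at least $1-\delta-2e^{-n}$.
\end{proof}

\section{Scaling of the Nuclear-norm Parameter}\label{app:mu}

This example is not needed for the proofs above. Take $n_1=n_2=m\ge4$, $\pi_{ij}\equiv1$, $\beps=\bm0$, $\beta=\tau=1$ and $\kappa=\sqrt2\,m$. Then $\bhW=\bJ$ and $\rho=m^{-1/2}$, and the right side of \eqref{eq:original} is $3Cm^{-1/2}$. For a divisor $r$ of $m$, let $\bAz$ be block diagonal with $r$ all-ones blocks of equal size. Then
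\[
\|\bAz\|_{\max}=1,\qquad\|\bAz\|=m/r,\qquad\|\bAz\|_*=m,\qquad\|\bAz\|_F^2=m^2/r.
\]
The objective in \eqref{eq:A} at $\bA$, minus its value at $\bm0$, equals
\[
\frac{\|\bA\|_F^2-2\langle\bA,\bAz\rangle}{m^2}+\mu\|\bA\|_*
\ge\frac{\|\bA\|_F^2}{m^2}+\Big(\mu-\frac2{mr}\Big)\|\bA\|_*.
\]
So $\mu\ge2/(mr)$ forces $\bhA=\bm0$ and $d^2(\bhA,\bAz)=1/r$.

With $r=1$ and $\mu=\rho$, the error equals $1$ for every $m$. Thus \eqref{eq:original} fails under the printed condition. With $\mu=2/(mr)$, the error equals $\mu\|\bAz\|_*/2$, so the last term of Theorem \ref{thm:main} is sharp up to a factor of $2$. In this family, \eqref{eq:original} holds only if $\mu=\mathcal O(m^{-3/2})$, which is \eqref{eq:mu}.

\section{A Useful Result}

For completeness, we recall why Assumption \ref{ass:e} implies the standard bound
\begin{equation}\label{eq:mgf}
\E\,e^{t\epsilon_{ij}}\le e^{\tau^2t^2}\qquad\text{for all }t\in\R
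\end{equation}
\citep[cf.][Proposition 2.5.2]{Vershynin}. By scaling, assume $\tau=1$. For $|t|\le1$, the inequality $e^a\le a+e^{a^2}$ and Jensen's inequality give $\E e^{t\epsilon_{ij}}\le\E e^{t^2\epsilon_{ij}^2}\le2^{t^2}$. For $|t|>1$, the inequality $t\epsilon_{ij}\le t^2/4+\epsilon_{ij}^2$ gives $\E e^{t\epsilon_{ij}}\le2e^{t^2/4}\le e^{t^2}$.

\begin{thebibliography}{99}

\bibitem[Cai and Zhou(2016)]{CZ}
Cai, T. T. and W.-X. Zhou (2016). Matrix completion via max-norm constrained optimization. \emph{Electronic Journal of Statistics} 10, 1493--1525.

\bibitem[Catoni and Giulini(2017)]{CG}
Catoni, O. and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

\bibitem[Diakonikolas et al.(2020)]{DKP}
Diakonikolas, I., D. M. Kane, and A. Pensia (2020). Outlier robust mean estimation with subgaussian rates via stability. In \emph{Advances in Neural Information Processing Systems} 33.

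\bibitem[Feige and Ofek(2005)]{FO}
Feige, U. and E. Ofek (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures \& Algorithms} 27, 251--275.

\bibitem[Friedman et al.(1989)]{FKS}
Friedman, J., J. Kahn, and E. Szemer\'edi (1989). On the second eigenvalue in random regular graphs. In \emph{Proceedings of the 21st ACM Symposium on Theory of Computing}, 587--598.

\bibitem[Heiman et al.(2014)]{HSS}
Heiman, E., G. Schechtman, and A. Shraibman (2014). Deterministic algorithms for matrix completion. \emph{Random Structures \& Algorithms} 45, 306--317.

\bibitem[Le et al.(2017)]{LLV}
Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures \& Algorithms} 51, 538--561.

\bibitem[Lee and Shraibman(2013)]{LS}
Lee, T. and A. Shraibman (2013). Matrix completion from any given set of observations. In \emph{Advances in Neural Information Processing Systems} 26, 1781--1787.

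\bibitem[Oliveira(2016)]{Oliveira}
Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields} 166, 1175--1194.

\bibitem[Srebro and Shraibman(2005)]{SS}
Srebro, N. and A. Shraibman (2005). Rank, trace-norm and max-norm. In \emph{Proceedings of the 18th Conference on Learning Theory}, 545--560.

\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang et al.(2021)]{WWMC}
Wang, J., R. K. W. Wong, X. Mao, and K. C. G. Chan (2021). Matrix completion with model-free weighting. In \emph{Proceedings of the 38th International Conference on Machine Learning}, PMLR 139, 10927--10936. arXiv:2106.05850.

\bibitem[Zhivotovskiy(2024)]{Zhivotovskiy}
Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electronic Journal of Probability} 29.

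\end{thebibliography}

\end{document}
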